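# Low-degree lower bounds in multiway latent models of any rank: a reduction to one-way mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse clustering and in biclustering, Even, Giraud and Verzelen found that a structure on the columns helps low-degree polynomials only when it can be recovered without using the structure of the rows. We prove a general form of this phenomenon. We consider matrices and tensors with Gaussian means and Gaussian noise, in which each mode carries a latent structure. The structures may have any rank and any joint distribution. Our main theorem simulates every polynomial of degree $2D$ in the data, without bias and without increasing its variance, from $O(D^3)$ copies of one-way mixtures, one for each mode. It holds under a self-consistency condition that involves these one-way mixtures only. For independent, homogeneous and balanced structures, and above a minimal signal energy, this gives a dichotomy. Either one Gram matrix, replicated $O(D^3)$ times, is already informative about its own structure, or the Gram matrices are sufficient for low-degree estimation of each structure, up to the same replication. We deduce lower bounds for clustering with many sign-symmetric groups under an arbitrary prior on the covariance of the centers, and for sign-symmetric tensors and networks with a latent geometry.

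## 1 Introduction

A data matrix often carries several hidden structures. Its rows may form groups, while its columns are mostly irrelevant, or form groups of their own. An estimator with unlimited running time can search for both structures together, and each one then lowers the signal needed for the other. Efficient procedures usually treat them in turn: they reduce the dimension first, and cluster afterwards. One would like to know whether they could do better.

The low-degree (LD) framework gives a precise version of this question. It asks for the smallest risk of an estimator that is a polynomial of bounded degree in the data [15]. Failure at a degree slightly above $\log n$ is regarded as evidence, though not as proof, of computational hardness.

Even, Giraud and Verzelen [5] studied sparse clustering and biclustering with many groups in this framework, and met the same dichotomy in both problems. If the column structure can be recovered on its own, one should use it to reduce the dimension. Otherwise it is useless, although exhaustive search can still profit from it. Their proofs bound joint cumulants under two particular priors, so they do not tell whether the dichotomy is a general law. There are two obstacles to a general statement.

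1. The cumulants have to be computed afresh for each combination of structures. The computation relies on independence properties that a general prior does not have.
2. The cumulant bound uses Jensen's inequality, which discards the fluctuations of the signal. For a plain Gaussian mixture with more groups than features, the resulting threshold can be too small by a polynomial factor [3]. Hardness of the one-way problems therefore does not imply that their cumulants are small.

### 1.1 Our contributions

We consider an array $Y$ with $m\ge2$ modes and $N=n_1\cdots n_m$ entries, distributed as
$$Y\mid A\ \sim\ \mathcal N\big(0,\ I_N+\tau\,A_1\otimes\cdots\otimes A_m\big).\tag{1}$$
The latent structures $A=(A_1,\dots,A_m)$ are random positive semidefinite (PSD) matrices with trace one. They can encode a partition, a set of active features, a subspace or a latent geometry. Their ranks are unrestricted.

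**A reduction to one-way mixtures.** A one-way mixture is a matrix with independent columns, in which only one structure is present. We attach to each structure an *effective dimension*, which measures how far LD polynomials of the one-way mixtures can narrow it down. Theorem 2.1 assumes that these dimensions are self-consistent: compressing the other modes to their effective dimensions does not allow any mode to be compressed further. It concludes that every polynomial of degree $2D$ in $Y$ can be simulated from $O(D^3)$ copies of the one-way mixtures. The law of $A$ is arbitrary, and the conclusion holds for all estimation targets at once.

**Sufficiency of the Gram matrices.** Suppose that the structures are independent, that each is uniform on an orbit and has a balanced spectrum, and that $\tau^2\gtrsim N$. Theorem 3.1 gives the following alternative, stated here for matrices.

1. Either $O(D^3)$ copies of $YY^\top$, or of $Y^\top Y$, allow LD polynomials to improve on the trivial estimator of the corresponding structure.
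2. Or, for estimating any function of the row structure, $Y$ is at least as useful as $YY^\top$ and at most as useful as $O(D^3)$ copies of it. The same holds for the columns.

Up to this replication, the first progress is thus always made on one mode alone.

**Clustering with structured centers.** Let the centers be $\pm\mu_1,\dots,\pm\mu_K$, with $\mu_k\sim\mathcal N(0,\Delta^2B)$ and an arbitrary prior on $B$. When $n$ and $K$ exceed a power of $D$, Theorem 4.1 proves LD hardness for
$$\Delta^2\ \lesssim\ D^{-7/2}\min\Big(\sqrt{p_{\rm eff}},\ \sqrt{p_{\rm eff}K^2/n}\Big).$$
Here $p_{\rm eff}$ is the effective dimension of $B$ in a problem that has no groups. The two regimes of sparse clustering in [5] correspond to $p_{\rm eff}\asymp p$ and $p_{\rm eff}\asymp s$.

**Biclustering, tensors and networks.** Theorem 5.1 extends the first biclustering bound of [5] to any number of modes, to sign-symmetric kernel structures, and to modes that share their latent variables. It also requires sizes that exceed a power of $D$.

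All our bounds lose powers of $D$. We do not prove that Theorem 2.1 is tight once a structure has been partly recovered; see Section 6.

### 1.2 Related literature

**Clustering with additional structure.** The closest work is [5]. Earlier lower bounds concern sparse clustering with two groups [11], estimation of the mean in biclustering [12], and the tensor block model [8]. For one-way mixtures, Carpentier and Verzelen [2, 3] obtained thresholds above those given by cumulants. Each of these works treats specific priors. In a different setting, Oymak et al. [14] showed that combining convex penalties does essentially no better than using the best one. Theorem 3.1 is similar in spirit.

**Techniques for LD estimation.** Besides cumulants [15, 5], the available tools include orthogonal expansions [16, 7], almost orthonormal bases [1], and the Franz–Parisi potential [17]. In rank-one matrix estimation, LD polynomials have been compared with approximate message passing, at constant degree [13] and then at growing degree [10, 6]. We owe to this line of work the idea of a self-consistent auxiliary observation that accounts for what can already be estimated. Our auxiliary observations are mixtures of unbounded rank, whose noise depends on the unknown structure. The classical ingredients of our proof are polarization, an Efron–Stein type inequality [4], hypercontractivity [9], and averaging over a group.

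### 1.3 Organisation and notation

Section 2 presents the reduction. Sections 3, 4 and 5 apply it, and Section 6 lists open problems. The results of Section 2 are proved in the appendix.

**Notation.** Matrices and tensors carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symbol $\preceq$ denotes the PSD order. For numbers $c_1,\dots,c_m$ we set $c_{-r}=\prod_{s\ne r}c_s$. We write $(D)_k=D!/(D-k)!$, and $\mathbb E_A$ for the conditional expectation given $A$. *Copies* of an observation are always conditionally independent given $A$: they share the structures, and have fresh means and fresh noise.

## 2 Proof technique: reduction to one-way mixtures

### 2.1 Low-degree framework

In model (1), $A_r$ is an $n_r\times n_r$ PSD matrix with trace one and rank at most $\rho_r$. Equivalently, $Y=X+E$, where $E$ has i.i.d. standard Gaussian entries and the signal $X$ has energy $\mathbb E\|X\|^2=\tau$.

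For example, let
$$X_{ij}=\delta_i\,\delta'_j\,\nu_{k_il_j},$$
where the $\nu_{kl}$ are i.i.d. centered Gaussian variables, and $\delta,\delta'$ have entries in $\{0,\pm1\}$ and supports of fixed size. Then (1) holds with $A_1$ proportional to $(\delta_i\delta_{i'}\mathbf 1\{k_i=k_{i'}\})_{i,i'}$, and similarly for $A_2$. Biclustering corresponds to full supports. Sparse clustering corresponds to $l_j=j$, with $\delta'$ the indicator of the active features.

For a square-integrable target $x=x(A)$, scalar or matrix valued, and an observation $U$, we set
$$\mathrm{MMSE}_{\le D}(x\mid U)=\inf_{\deg f\le D}\mathbb E\|f(U)-x\|^2=\mathbb E\|x\|^2-\mathrm{corr}^2_{\le D}(x\mid U),$$
where
$$\mathrm{corr}^2_{\le D}(x\mid U)=\sup_{\deg f\le D}\frac{(\mathbb E\langle f(U),x\rangle)^2}{\mathbb E\|f(U)\|^2}.$$

### 2.2 One-way mixtures and effective dimension

A *one-way mixture* for mode $r$ is specified by an energy $\tau_r>0$, a dimension $q_r$, and a probability vector $w_r\in\mathbb R^{q_r}$. Given $A$, it is an $n_r\times q_r$ matrix $Z$ with independent columns, the $j$-th having law $\mathcal N(0,I+\tau_rw_{r,j}A_r)$. When $A_r$ encodes a partition and $w_r$ is uniform, the rows of $Z$ form a Gaussian mixture with Gaussian centers in dimension $q_r$.

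We keep only the centered Gram matrix $S_r$, and define the *strength* $\gamma_r$:
$$S_r=\tau_r^{-1}(ZZ^\top-q_rI),\qquad \gamma_r=\tau_r^2/q_r .$$
Note that $\mathbb E_AS_r=A_r$. Let $\mathbf S_r^J$ consist of $J$ copies of $S_r$, and let $\mathbf S^J=(\mathbf S_1^J,\dots,\mathbf S_m^J)$, all these matrices being independent given $A$. A polynomial in $\mathbf S^J$ is said to have degree at most $D$ if it has degree at most $D$ in each $\mathbf S_r^J$.

**Definition 1.** Set $\|H\|_\star=\mathbb E\big[(\mathbb E_A\|H\|^2)^{1/2}\big]$. The *effective dimension* $\dim_r(J,D)$ is the largest $d$ such that
$$\mathbb E\langle H,A_r\rangle\ \le\ d^{-1/2}\,\|H\|_\star$$
for every matrix-valued polynomial $H$ of degree at most $D$ in $\mathbf S^J$.

If $H$ is the projector onto a $d$-dimensional space containing the range of $A_r$, the two sides are equal. This explains the name. We always have $1\le\dim_r\le n_r$, as follows from $\|A_r\|\le 1$ and from the choice $H=I$.

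### 2.3 The reduction

**Theorem 2.1.** Let $D,\kappa\ge1$ be integers, and set $J=C_m\kappa D^3$ with $C_m=320\,m^2\,24^{m-1}$. Consider model (1) with $\tau\ge1$ and any law for $A$. Suppose that one-way mixtures and numbers $d_1,\dots,d_m>0$ satisfy, for every $r$:

- **(a)** $\tau_r\ge\tau$ and $\|w_r\|^2\le\kappa/\rho_{-r}$;
- **(b)** $\kappa\gamma_r\ge\max(\tau^2/d_{-r},\ d_r)$;
- **(c)** $\dim_r(J,2D)\ge d_r$.

Then, for every polynomial $f$ of degree at most $2D$ in $Y$, there is a polynomial $f^*$ of degree at most $D$ in $\mathbf S^J$ such that
$$\mathbb E_Af^*=\mathbb E_Af\qquad\text{and}\qquad\mathbb E[(f^*)^2]\le\mathbb E[f^2].$$
In particular, every target $x=x(A)$ satisfies
$$\mathrm{MMSE}_{\le2D}(x\mid Y)\ \ge\ \mathrm{MMSE}_{\le D}(x\mid\mathbf S^J).$$

To read the conditions, take integers $d_r\ge\rho_r$ with $d_1\cdots d_m\le\tau^2$. Choose $\tau_r=\tau$, $q_r=d_{-r}$ and uniform weights. Then (a) and (b) hold with $\kappa=1$. Condition (c) says that, even if the other modes were compressed to dimensions $d_s$ with no loss of energy, LD polynomials could not compress mode $r$ below $d_r$.

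Let us outline the proof, which is given in Appendix A. The conditional mean of $f$ is a polynomial $g(\Sigma)$ in $\Sigma=\tau A_1\otimes\cdots\otimes A_m$. We estimate it without bias by inserting independent estimates of the form $\tau S_1\otimes\cdots\otimes S_m$ in the polarization of $g$. The covariance of such an estimate has two parts.

The first part comes from the fluctuations of the signal. It is dominated, for each $A$, by the corresponding fluctuations in $Y$. This is the part that Jensen's inequality discards. Without it, (1) would be replaced by a rank-one tensor in white noise, and we would meet the second obstacle of the introduction.

The second part is the product of white noise on one mode with the structures of the other modes. It is large, but only in directions that depend on these structures. Condition (c) prevents the derivatives of $g$ from aligning with such directions, and an induction on the order of the derivative concludes.

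### 2.4 Deriving bounds on the effective dimension

A structure is *homogeneous* if it is distributed as $OaO^\top$, where $a$ is fixed and $O$ is Haar distributed on a closed subgroup of the orthogonal group. Examples include uniform partitions with prescribed group sizes, uniform supports of prescribed size, uniform subspaces, and any fixed structure after a random relabelling.

Let $\mathrm{Cum}_k(A_r)$ be the tensor of joint cumulants of order $k$ of the entries of $A_r$.

**Proposition 2.2.** Assume that $A_r$ is independent of the other structures.

1. In the definition of $\dim_r$, and in $\mathrm{MMSE}_{\le D}(x\mid\mathbf S^J)$ for $x=x(A_r)$, it is enough to use polynomials in $\mathbf S_r^J$.
2. If $A_r$ is homogeneous, then
$$\frac1{\dim_r(J,D)}=\mathrm{corr}^2_{\le D}(A_r\mid\mathbf S_r^J)\le\mathbb E\big\|\mathbb E[A_r\mid\mathbf S_r^J]\big\|^2 .$$
3. If $w_r$ is uniform, then $\dim_r(J,D)^{-1/2}\le\sum_{k=0}^D(J\gamma_r)^{k/2}\,\|\mathrm{Cum}_{k+1}(A_r)\|$.

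For homogeneous structures, condition (c) is thus an ordinary LD lower bound for a one-way problem. It may be proved by any method, including an information-theoretic one. We use the third item for the following family.

**Definition 2.** Let $\zeta_1,\dots,\zeta_n$ be i.i.d. latent positions, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Let $\Psi$ be a PSD kernel with values in $[0,1]$, such that $\Psi(u,u)=1$ and $\mathbb E\Psi(u,\zeta_1)\le1/K$ for all $u$, where $K\ge1$. The *kernel structure* with parameters $(n,K)$ is
$$A=n^{-1}\big(\varepsilon_i\varepsilon_{i'}\Psi(\zeta_i,\zeta_{i'})\big)_{i,i'},$$
and its *target* is $x=\Psi(\zeta_1,\zeta_2)=n|A_{12}|$.

Uniform labels in $[K]$ with $\Psi(u,v)=\mathbf 1\{u=v\}$ give the symmetrized partitions of [5]. Uniform positions on $\mathbb R/\mathbb Z$ with $\Psi(u,v)=(1-K|u-v|)_+$ and $K\ge2$ give a seriation model. In both cases $\mathrm{Var}(x)\asymp1/K$.

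**Lemma 2.3.** Let a kernel structure be observed through $J$ copies of a one-way mixture with uniform weights and strength $\gamma$. If
$$J\gamma\le(48D^2)^{-2}\,n\min(n,K^2),$$
then its effective dimension at degree $D$ is at least $n/4$, and its target satisfies $\mathrm{MMSE}_{\le D}\ge\mathrm{Var}(x)-K^{-2}$.

Both results are proved in Appendix B.

## 3 Sufficiency of the Gram matrices

**Set-up.** Let the structures be independent and homogeneous. Assume that, for some integer $b\ge1$,
$$\mathrm{rank}(A_r)\,\|A_r\|^2\le b\ \ \text{for all } r,\qquad \tau\ge1,\qquad b^m\tau^2\ge N.\tag{2}$$
The first condition is a balancedness condition. It holds with $b=1$ for supports and for partitions into equal groups. The last one requires the signal energy to reach, up to a factor depending on $b$, the standard deviation of $\|E\|^2$.

Let $Y_{(r)}$ be the $n_r\times n_{-r}$ unfolding of $Y$ along mode $r$. In this section,
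$$S_r=\tau^{-1}\big(Y_{(r)}Y_{(r)}^\top-n_{-r}I\big),$$
and $\mathbf S_r^J$ denotes $J$ copies of this matrix. The constant estimator $I$ has squared correlation $1/n_r$ with $A_r$. Exact recovery gives at least $1/\mathrm{rank}(A_r)$.

**Theorem 3.1.** Let the structures be independent and homogeneous, assume (2), and set $J=C_mb^{m-1}D^3$. Then at least one of the following holds.

1. For some mode $r$, $\ \mathrm{corr}^2_{\le2D}(A_r\mid\mathbf S_r^J)>b/n_r$.
2. For every mode $r$, we have $\mathrm{corr}^2_{\le2D}(A_r\mid Y)\le b/n_r$, and every target $x=x(A_r)$ satisfies
$$\mathrm{MMSE}_{\le D}(x\mid\mathbf S_r^J)\ \le\ \mathrm{MMSE}_{\le2D}(x\mid Y)\ \le\ \mathrm{MMSE}_{\le D}(x\mid S_r).\tag{3}$$

*Proof.* Given $A$, rotate the columns of $Y_{(r)}$ so as to diagonalize $\bigotimes_{s\ne r}A_s$. This leaves $S_r$ unchanged. Hence $S_r$ is the Gram matrix of a one-way mixture with $\tau_r=\tau$ and $q_r=n_{-r}$, whose weights $w_r$ are the eigenvalues of $\bigotimes_{s\ne r}A_s$. By homogeneity, these weights are deterministic.

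Take $\rho_r=\mathrm{rank}(A_r)$, $\kappa=b^{m-1}$ and $d_r=n_r/b$. By (2),
$$\|w_r\|^2=\prod_{s\ne r}\|A_s\|^2\le\frac\kappa{\rho_{-r}},\qquad\kappa\gamma_r=\frac{\tau^2}{d_{-r}}\ge d_r .$$
So (a) and (b) hold. If the first alternative fails, Proposition 2.2(2) gives (c). Theorem 2.1 and Proposition 2.2(1) then give the left inequality in (3). Taking $x=A_r$ in that inequality bounds the correlation. The right inequality holds because $S_r$ is quadratic in $Y$. ∎

The outer terms of (3) depend on the other structures only through their spectra. They are the same whether the columns form $L$ equal groups, contain $L$ active features, or carry their signal in a uniformly random subspace of dimension $L$. In the second alternative, LD polynomials gain nothing from knowing which of these is the case, beyond the factor $J$. For a Gaussian mixture, that factor amounts to observing $J$ times as many features.

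This is a computational phenomenon. In biclustering, exhaustive search does benefit from both partitions at once [5, Section 5].

## 4 Clustering with structured centers

**Set-up.** Let $B$ be a random $p\times p$ PSD matrix with trace one and an arbitrary law. Given $B$, draw $\mu_1,\dots,\mu_K$ i.i.d. from $\mathcal N(0,\Delta^2B)$. We observe
$$Y_i=\varepsilon_i\mu_{k_i}+E_i,\qquad i=1,\dots,n,$$
with independent uniform labels $k_i\in[K]$ and signs $\varepsilon_i$. The target is $x=\mathbf 1\{k_1=k_2\}$, whose variance is $1/K-1/K^2$. This is model (1) with $A_2=B$ and $\tau=n\Delta^2$. We assume $\tau\ge1$.

Consider the same problem without groups, in which one observes $n$ independent vectors with law $\mathcal N(0,I+\Delta^2B)$. This is a one-way mixture for $B$. Set $J=4C_2D^3$, and let $p_{\rm eff}=\dim_2(J,2D)$ be its effective dimension.

### 4.1 LD lower bound for clustering

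**Theorem 4.1.** There is a numerical constant $c>0$ such that, for any law of $B$, the condition
$$\max\Big(1,\frac{n\Delta^4}{p_{\rm eff}}\Big)\le cD^{-7}\min(n,K^2)$$
implies $\mathrm{MMSE}_{\le2D}(x\mid Y)\ge\dfrac1K-\dfrac2{K^2}$.

*Proof.* We apply Theorem 2.1 with $\kappa=4$, $\rho_1=n$, $\rho_2=p$, and
$$d_1=n/4,\qquad d_2=\min(p_{\rm eff},\ \tau^2/n).$$
For mode 2, use the mixture above. It has $\tau_2=\tau$, $q_2=n$ and $\gamma_2=\tau^2/n$, so it satisfies (a), (b) and (c).

For mode 1, take $q_1=p$, uniform weights, and
$$\gamma_1=\tau^2/d_2=n\max(1,\ n\Delta^4/p_{\rm eff}).$$
Then (b) holds. Condition (a) holds because $d_2\le p$ gives $\tau_1^2=p\gamma_1\ge\tau^2$. For $c$ small enough, Lemma 2.3 applies at degree $2D$. Together with Proposition 2.2(1), it gives both (c) and the bound on the MMSE. ∎

### 4.2 Structured sparsity

Let $B=\mathrm{diag}(z)/s$, where $z$ is the indicator of a set of $s$ active features. Suppose that this set is uniform on an orbit of a permutation group. Let $\hat z$ be the posterior mean of $z$ given $Jn$ independent draws from $\mathcal N(0,I+\Delta^2B)$. By Proposition 2.2(2),
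$$p_{\rm eff}\ \ge\ s^2/\mathbb E\|\hat z\|^2\ \ge\ s .$$
Thus an information-theoretic limit on feature screening gives an LD limit on clustering, and no cumulant of $z$ is needed.

For an example, split the features into $s/g$ known sections, each made of $k=p/s\ge2$ blocks of size $g$. In each section, one block is active, chosen uniformly and independently. Set $\theta=\Delta^2/s$ and assume $Jng\,\theta^2\le1/2$.

Within a section, let $\Lambda_1,\dots,\Lambda_k$ be the likelihood ratios of the blocks, and let $\mathbb E_0$ be the expectation under pure noise. Gaussian integration shows that $\mathbb E_0\Lambda_1^2$ and $\mathbb E_0\Lambda_1^{-1}$ are both at most $(1-\theta^2)^{-Jng/2}\le\sqrt2$. The expected sum of the squared posterior probabilities of the blocks equals
$$\mathbb E_0\frac{\Lambda_1^2}{\Lambda_1+\dots+\Lambda_k}\ \le\ \frac{\mathbb E_0\Lambda_1^2\ \mathbb E_0\Lambda_2^{-1}}{k-1}\ \le\ \frac4k,$$
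by the inequality between arithmetic and harmonic means. Hence $\mathbb E\|\hat z\|^2\le4s/k$ and $p_{\rm eff}\ge p/4$.

Suppose that $\min(n,K^2)\ge D^7/c$. Up to powers of $D$, Theorem 4.1 then proves hardness when
$$\Delta^2\lesssim\min\Big(\frac s{\sqrt{ng}},\ \sqrt p,\ \sqrt{\frac{pK^2}n}\Big)\qquad\text{or}\qquad\Delta^2\lesssim\min\Big(\sqrt s,\ \sqrt{\frac{sK^2}n}\Big).$$
For $g=1$, these are the rates of [5, Section 4].

## 5 Biclustering, tensors and networks

**Set-up.** Let $A_r$ be a kernel structure with parameters $(n_r,K_r)$ and target $x_r$. We assume that the structures are either independent or all equal. In the second case, $Y$ is a directed weighted network or hypergraph, whose modes share their latent positions. Write $\tau=\lambda^2N\ge1$, so that $\lambda^2$ is the variance of one entry of the signal.

**Theorem 5.1.** There is a constant $c_m>0$, depending only on $m$, such that the condition
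$$\max(1,\lambda^4N)\le c_mD^{-7}\min_r\min(n_r,K_r^2)$$
implies $\mathrm{MMSE}_{\le2D}(x_r\mid Y)\ge\mathrm{Var}(x_r)-K_r^{-2}$ for every $r$.

*Proof.* Take $\rho_r=n_r$, $d_r=n_r/4$ and $\kappa=4^{m-1}$. Use uniform weights, $q_r=n_{-r}$ and $\tau_r^2=\max(\tau^2,N)$. Then $\gamma_r=n_r\max(1,\lambda^4N)$, and (a) and (b) hold.

If the structures are independent, only $\mathbf S_r^J$ matters for mode $r$, by Proposition 2.2(1). If they are equal, $\mathbf S^J$ consists of $mJ$ copies of a single one-way mixture. In both cases it is enough to apply Lemma 2.3 with $mJ$ copies and degree $2mD$. Its hypothesis holds for $c_m$ small enough. The lemma gives (c) and the bound on the MMSE, and Theorem 2.1 concludes. ∎

For an $n\times p$ matrix with $K$ row labels and $L$ column labels, the condition on $\lambda$ reads
$$\lambda^4D^7\max\big(n,\ p,\ np/K^2,\ np/L^2\big)\lesssim1 .$$
This is the first threshold of [5, Theorem 5.1], up to the power of $D$. The same lower bound holds when either partition is replaced by a continuous geometry.

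## 6 Discussion and open problems

Theorem 3.1 is two-sided as long as no structure can be narrowed down. Beyond that point, Theorem 2.1 still gives lower bounds, but we have no general converse. The difficulty is that an estimator can correlate well with $A_r$ by capturing a small part of its energy in a very small subspace. The effective dimension treats this as a compression without loss.

For instance, a partition without random signs has effective dimension at most $K^2$, because of the constant vector. This is why we keep the symmetrization of [5] in Sections 4 and 5. A complete theory would presumably track the energy captured in each dimension, instead of a single number.

Two further questions remain open. The first is to reduce the replication factor $D^3$, which prevents us from obtaining sharp constants. The second is to extend the reduction to non-Gaussian means and to binary observations.

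## Appendix A: Proof of Theorem 2.1

Set
$$M=4m\,24^{m-1}\kappa D,\qquad\eta=\frac{2\kappa}M,\qquad\epsilon=m\,24^{m-1}\eta=\frac1{2D},$$
so that $J=80mD^2M$. A *batch* of mode $r$ is the average of $M$ copies of $S_r$. Distinct batches use distinct copies.

On $\mathbb R^{n_r\times n_r}$, define the PSD operators
$$\mathsf L_rG=A_rG,\qquad\mathsf R_rG=GA_r,\qquad\mathsf P_rG=\langle A_r,G\rangle A_r,\qquad\Pi G=\tfrac12(G+G^\top).$$
For $z\sim\mathcal N(0,C)$ and symmetric $G$, we have $\mathrm{Var}(z^\top Gz)=2\,\mathrm{Tr}(GCGC)$. Summing over the columns of $Z$, a batch $T$ of mode $r$ satisfies $\mathbb E_AT=A_r$ and $\mathbb E_A\langle G,T\rangle^2=\langle G,\Omega_rG\rangle$, where
$$\Omega_r=\mathsf P_r+\Pi\Big[t_r\,\mathrm{Id}+\frac2{M\tau_r}(\mathsf L_r+\mathsf R_r)+\frac{2\|w_r\|^2}M\,\mathsf L_r\mathsf R_r\Big],\qquad t_r=\frac2{M\gamma_r}.\tag{4}$$
The projector $\Pi$ commutes with each of the three terms in the bracket. By (b),
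$$t_r\le\eta\min\big(d_{-r}/\tau^2,\ 1/d_r\big).\tag{5}$$

We identify $\mathbb R^{N\times N}$ isometrically with $\bigotimes_r\mathbb R^{n_r\times n_r}$ through the Kronecker product. We use repeatedly that tensor products of PSD operators are monotone in each factor.

### A.1 Polynomials of a Gaussian vector

**Lemma A.1.** Let $f$ be a polynomial of degree at most $2D$ on $\mathbb R^N$. There is a polynomial $g$ of degree at most $D$ on $\mathbb R^{N\times N}$ with the following property. For every PSD matrix $\Sigma$ and $Y\sim\mathcal N(0,I+\Sigma)$, we have $\mathbb Ef(Y)=g(\Sigma)$ and
$$\mathbb Ef(Y)^2\ \ge\ \sum_{k=0}^D\frac1{k!^2}\big\langle\nabla^kg(\Sigma),\ \mathcal C^{\otimes k}\nabla^kg(\Sigma)\big\rangle,$$
where $\mathcal CF=(I+\Sigma)F(I+\Sigma)$.

*Proof.* Set $g(S)=\big[\exp\big(\frac12\sum_{a,b}(I+S)_{ab}\partial_a\partial_b\big)f\big](0)$. This is a polynomial of degree at most $D$, and $g(\Sigma)=\mathbb Ef(Y)$. Differentiating gives $\nabla^kg(\Sigma)=2^{-k}\,\mathbb E\nabla^{2k}f(Y)$.

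Parseval's identity in the Hermite basis, applied to $f\circ(I+\Sigma)^{1/2}$, reads
$$\mathbb Ef(Y)^2=\sum_j\frac1{j!}\big\langle\mathbb E\nabla^jf(Y),\ (I+\Sigma)^{\otimes j}\,\mathbb E\nabla^jf(Y)\big\rangle .$$
Keep the terms $j=2k$ and use $4^k/(2k)!\ge1/k!^2$. ∎

### A.2 From the effective dimension to an operator bound

**Lemma A.2.** Let $T$ be a batch of mode $r$. Let $G\in\mathbb R^{n_r\times n_r}$ be a function of other batches that is affine in each of them. Suppose that at most $D$ batches of each mode are involved, $T$ included. Then
$$\mathbb E\langle G,T\rangle^2\le\frac{24}{d_r}\,\mathbb E\|G\|^2 .$$

*Proof.* Write $d=d_r$ and $t=t_r$, so that $t\le1/d$ by (5). Since $T$ is symmetric, we may assume that $G$ is symmetric and that $\mathbb E\|G\|^2=1$. Set
$$\ell=\mathbb E\langle G,T\rangle^2,\quad\alpha_1=\mathbb E\,\mathrm{Tr}(G^2A_r),\quad\alpha_2=\mathbb E\,\mathrm{Tr}(GA_rGA_r),\quad\alpha_3=\mathbb E\langle G,A_r\rangle^2 .$$
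As $M\ge2$ and $q_r\ge1$, we have $2/(M\tau_r)\le\sqrt t$ and $2\|w_r\|^2/M\le1$. By (4), the conditional covariance of $T$ is therefore dominated by the operator $F\mapsto QFQ$, where $Q=\sqrt t\,I+A_r$. This gives
$$\ell\le\alpha_3+t+2\sqrt t\,\alpha_1+\alpha_2 .\tag{6}$$
We bound each $\alpha_i$ by building an estimator of $A_r$ out of $G$.

*Averaging.* Replace each argument of $G$ by $M'=80mD$ batches of the same mode. Let $\mathrm{Av}$ denote the average over all ways of choosing one of these batches for each argument. We claim that, for every PSD quadratic form $\beta$, which may depend on $A$,
$$\mathbb E_A\big(\mathrm{Av}\,\beta(G)\big)^2\le e\,\big(\mathbb E_A\beta(G)\big)^2 .\tag{7}$$

Hypercontractivity [9, Theorem 5.10] states that $\|\varphi\|_{L^4}\le3\|\varphi\|_{L^2}$ for every polynomial $\varphi$ of degree at most two in Gaussian variables. Given $A$, the entries of a batch are such polynomials. If $\psi$ is a sum of squares of affine functions of one batch, Minkowski's inequality thus gives $\mathbb E_A\psi^2\le81(\mathbb E_A\psi)^2$. The average of $\psi$ over $M'$ batches then has second moment at most $(1+80/M')(\mathbb E_A\psi)^2$.

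As a function of the batches used for one argument, $\mathrm{Av}\,\beta(G)$ is an average of this form. It remains so after other arguments have been integrated out. Integrating the at most $mD$ arguments in turn proves (7), because $(1+80/M')^{mD}\le e$.

*Three estimators.* Define
$$H_1=\mathrm{Av}\,[G^2],\qquad H_2=\mathrm{Av}\,[GTG],\qquad H_3=\mathrm{Av}\,[\langle G,T\rangle G].$$
In each mode, these polynomials have degree at most $2D$ and use at most $DM'M=J$ copies. Moreover $\mathbb E\langle H_i,A_r\rangle=\alpha_i$. Hence (c) gives $\alpha_i\le d^{-1/2}\|H_i\|_\star$.

First, $\|H_1\|\le\mathrm{Av}\|G\|^2$. By (7), $\|H_1\|_\star\le\sqrt e$, so that
$$\alpha_1\le\sqrt{e/d}.$$

Second, for a fixed symmetric $G$, the bound on the covariance of $T$ gives
$$\mathbb E_A\|GTG\|^2\le\|GA_rG\|^2+\big(\mathrm{Tr}\,G^2Q\big)^2\le2\big(\mathrm{Tr}\,G^2Q\big)^2 .$$
Apply Minkowski's inequality in $T$, and then (7) with $\beta(G)=\mathrm{Tr}(G^2Q)$. We get $\|H_2\|_\star\le\sqrt{2e}\,(\sqrt t+\alpha_1)$, so that
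$$\alpha_2\le\sqrt{2e}\,(1+\sqrt e)/d .$$

Third, $\|H_3\|^2\le\mathrm{Av}\|G\|^2\cdot\mathrm{Av}\langle G,T\rangle^2$. Integrating over $T$, and then using Cauchy–Schwarz and (7), we obtain
$$\mathbb E_A\|H_3\|^2\le e\ \mathbb E_A\|G\|^2\ \mathbb E_A\langle G,\Omega_rG\rangle .$$
A further application of Cauchy–Schwarz gives $\|H_3\|_\star\le\sqrt{e\ell}$. Therefore
$$\alpha_3\le\sqrt{e\ell/d}\le\ell/2+e/(2d).$$

Inserting the three bounds in (6) yields
$$d\,\ell\le e+2\big(1+2\sqrt e+\sqrt{2e}\,(1+\sqrt e)\big)<24 .\qquad∎$$

### A.3 Splitting the covariance

Let $\Sigma=\tau A_1\otimes\cdots\otimes A_m$, and let $\widehat\Sigma=\tau\,T_1\otimes\cdots\otimes T_m$, where $T_r$ is a batch of mode $r$. Then $\mathbb E_A\widehat\Sigma=\Sigma$.

Set $\Omega'_r=\Omega_r-t_r\Pi$, so that $\mathsf P_r\preceq\Omega_r'\preceq\Omega_r$. The conditional covariance of $\widehat\Sigma$ is $\mathcal K=\mathcal V+\mathcal W$, where
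$$\mathcal V=\tau^2\Big(\bigotimes_r\Omega'_r-\bigotimes_r\mathsf P_r\Big)\succeq0,\qquad\mathcal W=\tau^2\Big(\bigotimes_r\Omega_r-\bigotimes_r\Omega'_r\Big)\succeq0 .$$

**Lemma A.3.**

1. For every value of $A$, we have $\mathcal V\preceq\epsilon\,\mathcal C$.
2. Let $F\in\mathbb R^{N\times N}$ be a function of at most $D-1$ batches of each mode, affine in each batch. Then $\mathbb E\langle F,\mathcal WF\rangle\le\epsilon\,\mathbb E\|F\|^2$.

*Proof of 1.* We have $\langle G,A_r\rangle=\langle A_r^{1/2}G,A_r^{1/2}\rangle=\mathrm{Tr}(A_r^{1/2}GA_r^{1/2})$. By Cauchy–Schwarz, $\mathrm{Tr}A_r=1$ and $\mathrm{rank}(A_r)\le\rho_r$,
$$\mathsf P_r\preceq\mathsf L_r,\qquad\mathsf P_r\preceq\rho_r\,\mathsf L_r\mathsf R_r,\qquad\mathsf L_r\mathsf R_r\preceq\mathsf L_r\preceq\mathrm{Id}.\tag{8}$$
The same holds with $\mathsf L_r$ and $\mathsf R_r$ exchanged. By (4) and (a),
$$\Omega'_r\ \preceq\ \mathsf P_r+\eta\,\frac{\mathsf L_r}\tau+\eta\,\frac{\mathsf R_r}\tau+\eta\,\frac{\mathsf L_r\mathsf R_r}{\rho_{-r}} .$$
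On the other hand,
$$\mathcal C=\mathrm{Id}+\tau\bigotimes_r\mathsf L_r+\tau\bigotimes_r\mathsf R_r+\tau^2\bigotimes_r\mathsf L_r\mathsf R_r .$$
Expand the tensor product of the upper bounds on the $\Omega_r'$, and multiply by $\tau^2$. Consider a term containing $j\ge1$ factors $\eta$. Let $i$ be the number of its factors of the form $\mathsf L_r/\tau$ or $\mathsf R_r/\tau$.

- If $i\ge2$, then (8) and $\tau\ge1$ bound the term by $\eta^j\,\mathrm{Id}$.
- If $i=1$, say with the factor $\mathsf L_r/\tau$, bound the operator on each other mode $s$ by $\mathsf L_s$. The term is at most $\eta^j\tau\bigotimes_s\mathsf L_s$.
- If $i=0$, some mode $r$ carries $\mathsf L_r\mathsf R_r/\rho_{-r}$. Bound the operator on each other mode $s$ by $\rho_s\mathsf L_s\mathsf R_s$. The term is at most $\eta^j\tau^2\bigotimes_s\mathsf L_s\mathsf R_s$.

In all cases the term is at most $\eta^j\mathcal C$. Since $3m\eta\le1$ and $m\ge2$,
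$$\mathcal V\preceq\big((1+3\eta)^m-1\big)\,\mathcal C\preceq6m\eta\,\mathcal C\preceq\epsilon\,\mathcal C .$$

*Proof of 2.* A telescoping sum gives
$$\mathcal W\preceq\tau^2\sum_rt_r\ \mathrm{Id}_r\otimes\bigotimes_{s\ne r}\Omega_s .$$
Fix $r$, and take a new batch $T_s$ for each $s\ne r$. Then $\mathbb E\langle F,(\mathrm{Id}_r\otimes\bigotimes_{s\ne r}\Omega_s)F\rangle$ is the expected squared norm of the contraction of $F$ with all these $T_s$.

Remove the contractions one at a time, applying Lemma A.2 to each coordinate of the uncontracted modes. At each step, at most $D$ batches of each mode are involved. The expectation is thus at most $24^{m-1}d_{-r}^{-1}\,\mathbb E\|F\|^2$. By (5), the sum over $r$ is at most $m\,24^{m-1}\eta\,\mathbb E\|F\|^2=\epsilon\,\mathbb E\|F\|^2$. ∎

### A.4 Conclusion

Let $g$ be given by Lemma A.1. Let $\tilde g$ be its polarization: the symmetric function of $D$ matrices, affine in each of them, such that $\tilde g(S,\dots,S)=g(S)$. Take copies $\widehat\Sigma_1,\dots,\widehat\Sigma_D$ of $\widehat\Sigma$, and set
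$$f^*=\tilde g(\widehat\Sigma_1,\dots,\widehat\Sigma_D).$$
This polynomial has degree at most $D$ in each mode, and uses $DM\le J$ copies of each $S_r$. It satisfies $\mathbb E_Af^*=g(\Sigma)=\mathbb E_Af$. It remains to bound its second moment.

For $0\le k\le D$, let $F_k$ be the derivative of $\tilde g$ in each of its first $k$ arguments, evaluated at $\widehat\Sigma_{k+1},\dots,\widehat\Sigma_D$. Set
$$u_k=\mathbb E\|F_k\|^2,\qquad a_k=\mathbb E\big\langle\nabla^kg(\Sigma),\,\mathcal C^{\otimes k}\nabla^kg(\Sigma)\big\rangle .$$
Then $u_0=\mathbb E[(f^*)^2]$.

At $(\Sigma,\dots,\Sigma)$, the derivative of $\tilde g$ in any $l$ distinct arguments is the symmetric tensor $\Gamma_l=\nabla^lg(\Sigma)/(D)_l$. Expand $F_k$ in the differences $\widehat\Sigma_i-\Sigma$, which are centered and independent given $A$. For any PSD operator $\mathcal B$ depending only on $A$, this gives
$$\mathbb E_A\langle F_k,\mathcal BF_k\rangle=\sum_{j=0}^{D-k}\binom{D-k}j\big\langle\Gamma_{k+j},(\mathcal B\otimes\mathcal K^{\otimes j})\Gamma_{k+j}\big\rangle .\tag{9}$$
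Since $0\preceq\mathcal V\preceq\mathcal K$, telescoping yields
$$\mathcal K^{\otimes j}\preceq\mathcal V^{\otimes j}+\sum_{i=1}^j\mathcal K^{\otimes(i-1)}\otimes\mathcal W\otimes\mathcal K^{\otimes(j-i)} .$$
Insert this in (9) with $\mathcal B=\mathrm{Id}$, and take the expectation over $A$.

By Lemma A.3(1) and $\mathrm{Id}\preceq\mathcal C$, the terms $\mathcal V^{\otimes j}$ contribute at most
$$v_k=\sum_{j=0}^{D-k}\binom{D-k}j\frac{\epsilon^j\,a_{k+j}}{(D)_{k+j}^2}.$$
For the other terms, use the symmetry of $\Gamma_{k+j}$, the identity $j\binom{D-k}j=(D-k)\binom{D-k-1}{j-1}$, and (9) at level $k+1$. Their sum is
$$(D-k)\,\mathbb E\big\langle F_{k+1},(\mathrm{Id}^{\otimes k}\otimes\mathcal W)F_{k+1}\big\rangle\le(D-k)\,\epsilon\,u_{k+1},$$
where we applied Lemma A.3(2) to each coordinate of the first $k$ factors.

We have shown that $u_k\le v_k+(D-k)\epsilon\,u_{k+1}$ for $k<D$, and that $u_D\le v_D$. Iterating, and using $(D)_k\binom{D-k}j=(D)_{k+j}/j!$, we find
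$$u_0\le\sum_{k=0}^D(D)_k\,\epsilon^kv_k=\sum_{l=0}^D\frac{\epsilon^l\,a_l}{(D)_l}\sum_{j=0}^l\frac1{j!}\le\sum_{l=0}^D\frac{(2\epsilon)^l\,a_l}{l!}\le\sum_{l=0}^D\frac{a_l}{l!^2}\le\mathbb E[f^2].$$
The last two steps use $(2\epsilon)^l=D^{-l}\le1/l!$ and Lemma A.1.

Finally, $\mathbb E[xf^*]=\mathbb E[xf]$ for every scalar target $x=x(A)$. Hence $\mathbb E(f^*-x)^2\le\mathbb E(f-x)^2$. Matrix-valued targets follow by summing over the coordinates. ∎

## Appendix B: Bounds on the effective dimension

### B.1 Proof of Proposition 2.2

*Item 1.* The pair $(A_r,\mathbf S_r^J)$ is independent of the other structures and of their observations. Given a polynomial $H$, integrate these other observations out. The result is a polynomial $\bar H$ in $\mathbf S_r^J$, of no larger degree, with $\mathbb E\langle\bar H,A_r\rangle=\mathbb E\langle H,A_r\rangle$. Minkowski's inequality gives $\|\bar H\|_\star\le\|H\|_\star$. Jensen's inequality gives $\mathbb E\|\bar H-x\|^2\le\mathbb E\|H-x\|^2$.

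*Item 2.* Since $\|H\|_\star^2\le\mathbb E\|H\|^2$, we have $\mathrm{corr}^2_{\le D}\le1/\dim_r$. For the converse, let $H$ be a polynomial in $\mathbf S=\mathbf S_r^J$, and set
$$\bar H(\mathbf S)=\int O^\top H(O\mathbf SO^\top)\,O\ dO .$$
Given $A_r=a$, the family $O\mathbf SO^\top$ has the law of $\mathbf S$ given $A_r=OaO^\top$. Hence $\mathbb E\langle\bar H,A_r\rangle=\mathbb E\langle H,A_r\rangle$. Moreover, for every $a$ in the orbit,
$$\mathbb E\big[\|\bar H\|^2\mid A_r=a\big]^{1/2}\le\int\mathbb E\big[\|H\|^2\mid A_r=OaO^\top\big]^{1/2}dO=\|H\|_\star .$$
This proves the equality. The upper bound holds because the posterior mean maximizes the correlation.

*Item 3.* Let $H$ have degree at most $D$ in $\mathbf S_r^J$. It has degree at most $2D$ in a Gaussian vector with covariance $I+\iota(A_r)$, where $\iota(a)=(\tau_r/q_r)\,a\otimes I_{Jq_r}$. The linear map $\iota$ has operator norm $\sqrt{J\gamma_r}$.

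By Lemma A.1, applied to each coordinate, and the chain rule, $\mathbb E_AH=h(A_r)$ for a polynomial $h$ of degree at most $D$ with
$$\mathbb E\|\nabla^kh(A_r)\|\le k!\,(J\gamma_r)^{k/2}\,\|H\|_\star .\tag{10}$$
For bounded $x$, we also have the classical expansion, which underlies the bound of [15]:
$$\mathbb E\langle x,h(A_r)\rangle=\sum_{k\ge0}\frac1{k!}\big\langle\mathrm{Cum}(x,\underbrace{A_r,\dots,A_r}_{k}),\ \mathbb E\nabla^kh(A_r)\big\rangle .\tag{11}$$
Indeed, for $h=e^{\langle u,\cdot\rangle}$ with $u$ small, this is the derivative in $x$ of the cumulant generating function. The polynomial case follows by comparing Taylor coefficients in $u$. Taking $x=A_r$ and using (10) proves the claim. ∎

### B.2 Proof of Lemma 2.3

The counting below follows the approach of [15, 5]. Set $A^\circ=nA$, $\omega=\max(1,n/K^2)$ and $\bar\gamma=J\gamma/n^2$. The hypothesis reads $\sqrt{\bar\gamma\omega}\le1/(48D^2)$.

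View an off-diagonal entry $A^\circ_{ii'}$ as an edge $\{i,i'\}$, and view $x$ as an edge $\{1,2\}$. Call the *rank* of a multigraph the number of edges in a spanning forest.

*Moments.* The expectation of a product of edges is at most $K^{-\text{rank}}$ in absolute value. To see this, bound the edges outside a spanning forest by one, and integrate out the leaves in turn.

*Cumulants.* A cumulant of order $j\ge2$ vanishes in each of the following cases:

- it contains a diagonal entry, which is constant;
- its multigraph is disconnected, by independence;
- some vertex lies in an odd number of entries of $A^\circ$, by the sign symmetry.

Otherwise, let $v$ be its number of vertices. The cumulant is a sum, over the partitions $\pi$ of its $j$ edges, of products of moments with coefficients $\pm(|\pi|-1)!$. The rank is subadditive, and $\sum_\pi(|\pi|-1)!\le j^j$. So the cumulant is at most $j^jK^{-(v-1)}$ in absolute value.

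*Effective dimension.* A nonzero entry of $\mathrm{Cum}_j(A^\circ)$, with $j\ge2$, has $2\le v\le j$. At most $n^vj^{2j}/v!$ entries have $v$ vertices. Therefore
$$\|\mathrm{Cum}_j(A^\circ)\|^2\le j^{4j}\,n\sum_{v=2}^j\frac{(n/K^2)^{v-1}}{v!}\le j^{4j}\,n\,\omega^{j-1}.$$
The final bound also holds for $j=1$, since $\mathbb EA^\circ=I$. For $k\le D$, we have $(k+1)^{2(k+1)}\le(16D^2)^k$. Proposition 2.2(3) then gives
$$\dim^{-1/2}\le n^{-1/2}\sum_{k\ge0}\big(16D^2\sqrt{\bar\gamma\omega}\big)^k\le2n^{-1/2}.$$

*Target.* Consider a nonzero cumulant of $x$ and of $k\ge1$ entries of $A^\circ$. It has $u\le k$ vertices other than $1$ and $2$. For each $u$, there are at most $n^u(k+2)^{2k}/u!$ such cumulants, each bounded by $(k+1)^{k+1}K^{-(u+1)}$. For $k\le D$, it follows that
$$\|\mathrm{Cum}(x,A^\circ,\dots,A^\circ)\|\le\frac{\sqrt e}K\,(k+1)^{k+1}(k+2)^k\,\omega^{k/2}\le\frac{\sqrt e}K\big(12D^2\sqrt\omega\big)^k .$$
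Let $f$ be a centered polynomial of degree at most $D$. The term $k=0$ of (11) vanishes, so (10) gives
$$|\mathrm{Cov}(x,f)|\le\frac{\sqrt e}K\sum_{k\ge1}4^{-k}\,\|f\|_\star\le\frac1K\sqrt{\mathrm{Var}(f)} .$$
Since $\mathrm{MMSE}_{\le D}=\mathrm{Var}(x)-\sup_f\mathrm{Cov}(x,f)^2/\mathrm{Var}(f)$, the lemma follows. ∎
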